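# THE LEVEL SETS OF SYMMETRIC DUAL NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

The level sets of a convex program, that is, the sets of feasible points at which the objective is no worse than a given number, are in one piece and have no holes. The programs which arise in nonlinear duality carry no such guarantee. Let $K(x,y)$ be convex in $x\in R^n_+$ and concave in $y\in R^m_+$, with partial gradients $K_1$ and $K_2$. Dantzig, Eisenberg and Cottle [3] attach to $K$ the pair

$$(P)\qquad x\ge0,\quad y\ge0,\quad K_2\le0,\qquad \min\ \xi=K-y\cdot K_2,$$

$$(P^*)\qquad x\ge0,\quad y\ge0,\quad K_1\ge0,\qquad \max\ \eta=K-x\cdot K_1,$$

and point out that these programs may be nonconvex. For quadratic $K$ they are the convex programs of Cottle [2]. For $K=-x[(y-2)^2+1]$, however, the feasible set of $(P)$ is the union of the ray $x=0$ and the quadrant $y\ge2$. Here $\xi=x(y^2-5)$, so $(0,1)$ is a local solution of an unbounded program.

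We ask how far this can go. Can a level set be disconnected, or have holes? Since both programs are written in the same variables, we may also ask this of the *joint* level sets, the intersections of a level set of $(P)$ with one of $(P^*)$. For nonempty sets the answers are as follows.

| Further assumption on $K$ | Level sets of one program | Joint level sets |
|---|---|---|
| $C^1$, both programs strictly feasible | nearly contractible | nearly contractible |
| analytic and convex-concave on all of $R^n\times R^m$ | contractible | contractible |
| polynomial | contractible | arbitrary, already in degree 3 |
| analytic | arbitrary | arbitrary |

Near contractibility, defined in section II, implies connectedness. In the first row it becomes contractibility if $K$ is analytic, or strictly convex and strictly concave. For $K$ of class $C^\infty$, a strictly feasible $(P)$ can have a feasible set which is not contractible. "Arbitrary" means that the feasible set in question can be homeomorphic to $A\times R_+$, where $A$ is any compact set defined by finitely many weak polynomial inequalities, for instance any finite simplicial complex. The second and third rows assume no constraint qualification, and no row assumes a nonsingular Hessian.

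We know of no earlier treatment of this question, but several results are close to it. The argument of [3] shows that a Kuhn-Tucker point of $(P)$ at which the Hessian in $y$ is negative definite is a global solution. McLinden [13], Kojima, Mizuno and Noma [11] and Güler [8] studied the interior feasible points of a monotone complementarity problem through the products of complementary variables. We use the same products, and add the fact that $\xi$ and $\eta$ both improve when the products are scaled down. For barrier paths of ordinary convex programs such monotonicity is known [7], [4].

For polynomial data the nearest result is Hieu's theorem [10] that the weak Pareto set of a convex polynomial multi-objective program is connected. It corresponds to a function linear in $x$, and it allows nonlinear constraints on $y$, which we do not. It is not a statement about level sets or holes. Connected level sets of invex functions are studied in [18]. We also borrow proximal regularization from Minty [15] and Rockafellar [17], and the practice of turning directions of recession into directions of constancy from [16] and [1].

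Section III treats one program, section IV treats the two together, and section V gives the negative results.

## II. The General Statement of the Problem

Put $N=n+m$, $\Omega=R^N_+$ and $z=(x,y)$. We always assume:

(i) $K$ is continuously differentiable on an open set containing $\Omega$;

(ii) on $\Omega$, $K$ is convex in $x$ and concave in $y$.

We call $K$ *analytic* if it is real analytic near $\Omega$. In the *global analytic case* it is real analytic and convex-concave on all of $R^N$. In the *strict case* the convexity and concavity in (ii) are strict. Program $(P)$ is *strictly feasible* if $K_2<0$ at some point of $\Omega$, and $(P^*)$ is strictly feasible if $K_1>0$ at some point of $\Omega$.

Let $P$ and $P^*$ be the feasible sets, and put

$$P(c)=\{z\in P:\xi(z)\le c\},\qquad J(c,c')=\{z\in P\cap P^*:\xi(z)\le c,\ \eta(z)\ge c'\}.$$

The values $c=+\infty$ and $c'=-\infty$ are allowed. Changing the sign of $K$ and exchanging $x$ with $y$ interchanges the programs, so every statement about $(P)$ has a counterpart for $(P^*)$.

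A nonempty closed set $A$ in a Euclidean space is *nearly contractible* if, for every nonempty compact $Z\subset A$, there are continuous maps $h_\varepsilon$ $(0<\varepsilon\le1)$ of $Z\times[0,1]$ into that space such that:

(a) $h_\varepsilon(z,0)=z$, and $h_\varepsilon(z,1)$ is independent of $z$;

(b) all values of all the $h_\varepsilon$ lie in one bounded set;

(c) every limit of points $h_{\varepsilon_k}(z_k,t_k)$ with $\varepsilon_k\to0$ belongs to $A$.

Such a set is connected, and it is contractible if it is defined by finitely many analytic inequalities (see Appendix).

Write $T=(K_1,-K_2)$, so that $\xi(z)-\eta(z)=z\cdot T(z)$. Let $z,z'\in\Omega$, $T(z)=(u,v)$ and $T(z')=(u',v')$. By (ii),
$$\eta(z')+u'\cdot x\le K(x,y')\le\xi(z)-v\cdot y'.$$
This gives the inequality behind weak duality in [3]:

$$\xi(z)-\eta(z')\ge u'\cdot x+v\cdot y'.\tag{1}$$

Adding (1) to the same inequality with $z,z'$ exchanged gives $(z-z')\cdot(T(z)-T(z'))\ge0$. Thus $T$ is monotone on $\Omega$. In the strict case it is strictly monotone, and in the global analytic case it is monotone on $R^N$.

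We shall use the following existence theorem [6, Theorem 2.3.3].

(V) If $F$ is continuous and strongly monotone on a nonempty closed convex set $D$, there is exactly one $z\in D$ with $(z'-z)\cdot F(z)\ge0$ for all $z'\in D$.

In particular, a $C^1$ function which is strongly convex and strongly concave on a product of closed convex sets has exactly one saddle point there. The global analytic case requires one more fact.

**LEMMA 1:** Let $F:R^k\to R^k$ be monotone and real analytic. If $e\cdot(F(z^0+e)-F(z^0))=0$ for some $z^0$, there is a vector $g$ such that, for all $z$ and all real $s$,

$$F(z+se)=F(z)+sg,\qquad e\cdot F(z)=e\cdot F(0)-g\cdot z.\tag{2}$$

Proof: By a translation we may take $z^0=0$. The function $e\cdot F(se)$ is nondecreasing, hence constant on $[0,1]$, hence constant by analyticity. Put $\ell(z)=e\cdot F(0)-e\cdot F(z)$. Monotonicity between $se$ and $\pm z$ gives

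$$z\cdot F(-z)-s\ell(-z)\le z\cdot F(se)\le z\cdot F(z)+s\ell(z).$$

As this holds for all real $s$, we have $\ell(-z)=-\ell(z)$ and $\ell(z)=\lim_{s\to\infty}z\cdot F(se)/s$. So $\ell$ is linear, say $\ell(z)=g\cdot z$, and $g\cdot e=\ell(e)=0$.

If $M$ is the Jacobian of $F$ at any point, then $M^Te=-g$, and so $e\cdot Me=0$. Since $M+M^T$ is positive semi-definite, $Me=-M^Te=g$. Q.E.D.

## III. The Level Sets of One Program

We pass from $(P)$ to a set of best replies. For a function $H$ on $X\times Y$, let

$$\Gamma=\{(a,y)\in X\times Y: H(a,y)\ge H(a,y')\text{ for all }y'\in Y\},$$

and let $\Gamma(c)$ be the part of $\Gamma$ where $H\le c$. The choice which corresponds to $(P)$ is

$$a=(x,v),\qquad X=R^{n+m}_+,\qquad Y=R^m_+,\qquad H(a,y)=K(x,y)+v\cdot y.\tag{3}$$

Here $(x,v,y)\in\Gamma$ means that $K_2+v\le0$ and $y\cdot(K_2+v)=0$, in which case $(x,y)\in P$ and $H=\xi$. Deleting $v$ therefore maps $\Gamma(c)$ into $P(c)$. This map has the continuous right inverse $(x,y)\mapsto(x,-K_2,y)$. Consequently $P(c)$ is nearly contractible whenever $\Gamma(c)$ is.

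Best replies can be unbounded and can jump as $a$ varies. The next lemma controls both effects.

**LEMMA 2:** Let $X$ be closed and convex, let $Y$ be $R^m_+$ or $R^m$, and let $H$ be $C^1$ near $X\times Y$ and convex-concave on it. Suppose there is a closed convex $X'\subset X$ with $\Gamma\subset X'\times Y$ such that

(R) if $d\in Y$ and $d\cdot H_2\ge0$ throughout $X'\times Y$, then $d\cdot H_2=0$ throughout $X'\times Y$.

Then every nonempty $\Gamma(c)$ is nearly contractible.

Proof: We may take $X=X'$. Let $\Pi$ be the orthogonal projection onto the span of the values of $H_2$ on $X\times Y$. For $a\in X$ and $y\in Y$, the value $H(a,y)$ depends only on $a$ and $\Pi y$. The cone $\Pi Y$ is finitely generated, hence closed. Each $e\in\Pi Y$ has a preimage in $Y$ of norm at most a constant times $|e|$, as one sees by writing $e$ as a nonnegative combination of linearly independent generators.

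If $e=\Pi d\ne0$ with $d\in Y$, then $d\cdot H_2=e\cdot H_2$ is not identically zero, so by (R) it is negative somewhere. By compactness of the set of unit vectors in $\Pi Y$, there are finitely many $(b_i,y_i)\in X\times Y$ and a $\delta>0$ with $\min_i y\cdot H_2(b_i,y_i)\le-\delta|\Pi y|$ on $Y$. (If $\Pi Y=\{0\}$, any one point will do.) Concavity then gives

$$\min_i H(b_i,y)\le C-\delta|\Pi y|\qquad(y\in Y).\tag{4}$$

Fix $(a^*,y^*)\in\Gamma(c)$ and a compact $Z\subset\Gamma(c)$. For $(a,y)\in Z$ and $0<t\le1$, put $(a_t,y_t)=(1-t)(a,y)+t(a^*,y^*)$. Let $(p,q)$ be the saddle point on $X\times Y$ of

$$\Phi(p,q)=H(p,q)+\frac{|p-a_t|^2}{2t}-\frac\varepsilon2|q-y_t|^2 .$$

Define $h_\varepsilon((a,y),t)=(p,q)$ and $h_\varepsilon((a,y),0)=(a,y)$. Below, $C$ denotes constants independent of $(a,y)$, $t$ and $\varepsilon$.

We have $H(p,y)\ge H(a,y)+H_1(a,y)\cdot(p-a)$ and $|a_t-a|+|y_t-y|\le Ct$. Completing the square in $p-a_t$ gives

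$$\Phi(p,q)\ge\Phi(p,y)\ge H(a,y)-Ct.\tag{5}$$

For an upper bound we use the points
$$p_i=(1-t)a_t+tb_i=(1-t)^2a+t(1-t)a^*+tb_i.$$
Since $H(a,q)\le H(a,y)$ and $H(a^*,q)\le H(a^*,y^*)$, convexity gives

$$\Phi(p,q)\le\Phi(p_i,q)\le H(a,y)+Ct+tH(b_i,q)-\frac\varepsilon2|q-y_t|^2.\tag{6}$$

From (4), (5) and (6),

$$\delta|\Pi q|+\frac{\varepsilon}{2t}|q-y_t|^2\le C.\tag{7}$$

Choose $q'\in Y$ with $\Pi q'=\Pi q$ and $|q'|\le C$. Then $H(p,q')=H(p,q)$, so $\Phi(p,q')\le\Phi(p,q)$ implies $|q-y_t|\le|q'-y_t|$. Hence $|q|\le C$.

Next, $\Phi(p,q)\le\Phi(a_t,q)$ gives

$$H(p,q)+\frac{|p-a_t|^2}{2t}\le H(a_t,q)\le(1-t)H(a,y)+tH(a^*,y^*)\le c.\tag{8}$$

As $H(a_t,q)-H(p,q)\le|H_1(a_t,q)|\,|p-a_t|$, it follows that $|p-a_t|\le Ct$. This proves (b).

For $t>0$ the map $h_\varepsilon$ is continuous, because the saddle point is unique and bounded and its defining inequalities pass to the limit. Continuity at $t=0$ follows from (7) and $|p-a_t|\le Ct$. At $t=1$ the function $\Phi$ does not involve $(a,y)$. This proves (a).

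Finally, $H(p,q)\le c$ by (8), and
$$H(p,y')\le H(p,q)+\tfrac\varepsilon2|y'-y_t|^2\qquad(y'\in Y).$$
Letting $\varepsilon\to0$ proves (c). Q.E.D.

**THEOREM 1:** Suppose that $(P)$ is strictly feasible, or that $K$ is a polynomial, or that we are in the global analytic case. Then every nonempty $P(c)$ is nearly contractible. If in addition $K$ is analytic, as it is in the last two cases, every nonempty $P(c)$ is contractible.

Proof: It suffices to verify (R) for the data (3).

If $(P)$ is strictly feasible, take $X'=X$. Since $H_2<0$ somewhere, the hypothesis of (R) forces $d=0$.

In the other cases, let $D$ be the projection of $\Gamma$ on $X$ and let $X'$ be its closed convex hull. Let $d$ satisfy the hypothesis of (R).

Suppose $K$ is a polynomial. If $a$ is a convex combination of points of $D$, then $H(a,\cdot)$ is bounded above on $Y$, by convexity in $a$. For $y\in Y$, the polynomial $s\mapsto H(a,y+sd)$ is nondecreasing and bounded above for $s\ge0$, so it is constant. Thus $d\cdot H_2(a,y)=0$, and this extends to $X'\times Y$ by continuity.

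In the global analytic case, let $(a,y)\in\Gamma$. For $s\ge0$ the function $H(a,y+sd)$ is nondecreasing and is greatest at $s=0$, so it is constant. Lemma 1, with $F=(H_1,-H_2)$ and $e=(0,d)$, shows that $d\cdot H_2$ is an affine function. Its gradient in $y$ is $H_{22}(a,y)d$, which vanishes because the Hessian $H_{22}$ is semi-definite and $d\cdot H_{22}(a,y)d=0$. So $d\cdot H_2$ is an affine function of $a$ alone. It vanishes on $D$, hence on $X'$. Q.E.D.

Under strict concavity no regularization is needed.

**THEOREM 2:** Suppose that $K(x,\cdot)$ is strictly concave on $R^m_+$ for each $x\ge0$, and that $P$ is nonempty. Then $(P)$ is strictly feasible, every nonempty $P(c)$ is contractible, and every local solution of $(P)$ is global.

Proof: Use (3). Let $z,z^*\in P$, and let $(a,y),(a^*,y^*)\in\Gamma$ be their images under the right inverse above. The concave function $H(a^*,\cdot)$ has $y^*$ as its only maximizer, so $H(a^*,q)\le C-\delta|q|$ on $Y$ for some $\delta>0$. For small $\delta'>0$, the function $H(a^*,q)+\delta'\sum q_j$ therefore has a maximizer $q$, and there $K_2(x^*,q)<0$.

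Put $a_t=(x_t,v_t)=(1-t)a+ta^*$. Since

$$H(a_t,q)\le(1-t)\xi(z)+tH(a^*,q),\tag{9}$$

the function $H(a_t,\cdot)$ has exactly one maximizer $q_t$, with $q_0=y$ and $q_1=y^*$. For $z$ in a compact set, $H(a_t,q_t)\ge H(a_t,y)\ge\xi(z)-Ct$. By (9), $H(a^*,q_t)\ge-C$ for $t>0$. So $q_t$ is bounded, and by uniqueness it is continuous in $(z,t)$.

The points $(x_t,q_t)$ lie in $P$, and (9) gives
$$\xi(x_t,q_t)\le(1-t)\xi(z)+t\xi(z^*).$$
With $z^*\in P(c)$ this is a contraction of $P(c)$. With $\xi(z^*)<\xi(z)$ it shows that $z$ is not a local solution. Q.E.D.

**COROLLARY 1:** Under any of the hypotheses of Theorem 1, a strict local solution of $(P)$ is its unique global solution.

Proof: Such a point $z$ is isolated in the connected set $P(\xi(z))$.

The example of section I shows that "strict" cannot be omitted here.

**COROLLARY 2:** Consider the program of minimizing $g_0(y)$ subject to $g_i(y)\le0$ $(i=1,\dots,n)$, with all functions convex and $C^1$ on $R^m$. If its solution set is nonempty and bounded, the nonempty level sets of its Wolfe dual [19] are nearly contractible. If all the functions are polynomials, these level sets are contractible, with no assumption on the solution set.

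Proof: The sets in question are the $\Gamma(c)$ for $H=-g_0-\sum x_ig_i$, $X=R^n_+$, $Y=R^m$. If $d\cdot H_2\ge0$ on $X\times Y$, then $g_0,\dots,g_n$ are all nonincreasing along $d$. Under the first hypothesis this forces $d=0$. For polynomials, (R) is verified as in Theorem 1.

## IV. Joint Level Sets

For $z\in P\cap P^*$, let $w(z)\in\Omega$ have components $w_i(z)=z_iT_i(z)$. Their sum is the gap $\xi(z)-\eta(z)$. We first show that scaling down these products improves each objective separately.

**THEOREM 3:** If $z,z'\in P\cap P^*$ and $w(z')=s\,w(z)$ with $0\le s<1$, then $\xi(z')\le\xi(z)$ and $\eta(z')\ge\eta(z)$.

Proof: Put $w=w(z)$ and $W=\sum w_i$, and use primes for values at $z'$. Then $\xi-\eta=W$ and $\xi'-\eta'=sW$. Inequality (1) and its exchanged form read

$$\xi-\eta'\ge\sum\alpha_i,\qquad \xi'-\eta\ge\sum\beta_i,\tag{10}$$

where $\alpha_i,\beta_i$ are the nonnegative numbers $z_iT_i'$ and $z_i'T_i$ in some order. Since $\alpha_i\beta_i=sw_i^2$, both $\alpha_i+s\beta_i$ and $s\alpha_i+\beta_i$ are at least $2sw_i$. Combining the inequalities (10) with weights $1,s$, and then with weights $s,1$, gives

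$$(1-s)(\xi-\xi')+2sW\ge2sW,\qquad(1-s)(\eta'-\eta)+2sW\ge2sW.$$

Q.E.D.

**THEOREM 4:** Suppose that both programs are strictly feasible, or that we are in the global analytic case. Then every nonempty $J(c,c')$ is nearly contractible. It is contractible if in addition $K$ is analytic.

Proof: For $\zeta,\omega\in\Omega$ and $0<\varepsilon\le1$, put $F(z)=T(z)+\varepsilon(z-\zeta)$ and consider the system

$$z\ge0,\qquad F(z)\ge0,\qquad z_iF_i(z)=\omega_i\quad(i=1,\dots,N).\tag{11}$$

By the inequality of the means, two solutions $z,z'$ satisfy

$$(z_i-z_i')(F_i-F_i')=2\omega_i-z_iF_i'-z_i'F_i\le0.\tag{12}$$

Since $F$ is strongly monotone, they coincide.

For existence, apply (V) on $\Omega$ to the map with components $F_i(z)-\omega_i/\max(z_i,\delta)$, where $0<\delta\le1$. It is strongly monotone with modulus $\varepsilon$, and its value at $(1,\dots,1)$ is independent of $\delta$. The solutions $z^\delta$ are therefore bounded. They satisfy $F_i(z^\delta)\ge\omega_i/\max(z_i^\delta,\delta)$, with equality where $z^\delta_i>0$. For small $\delta$ this forces $z_i^\delta>\delta$ whenever $\omega_i>0$, so $z^\delta$ solves (11).

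Denote the solution by $z=G_\varepsilon(\zeta,\omega)$. For every $b\in\Omega$ it satisfies

$$(z-b)\cdot T(z)\le\sum\omega_i-\varepsilon(z-b)\cdot(z-\zeta)\le\sum\omega_i+\tfrac14|\zeta-b|^2.\tag{13}$$

Let $Z\subset J(c,c')$ be compact. We define $h_\varepsilon(\bar z,\cdot)$, for $\bar z\in Z$, as the path

$$G_\varepsilon(\bar z,\,s\,w(\bar z))\quad\text{followed by}\quad G_\varepsilon(s\bar z,\,0),\tag{14}$$

where $s$ runs from $1$ to $0$ in each part. It begins at $\bar z$ and ends at $G_\varepsilon(0,0)$.

Suppose for the moment that (b) holds. Then $h_\varepsilon$ is continuous, by uniqueness in (11). To check (c) on the first part of (14), apply Theorem 3 to
$$K+\tfrac\varepsilon2|x-\bar x|^2-\tfrac\varepsilon2|y-\bar y|^2.$$
The constraints and objectives of this function agree with those of $K$ at $\bar z$, and differ from them by $O(\varepsilon)$ on bounded sets. Hence limits as $\varepsilon\to0$ lie in $J(c,c')$. A limit from the second part of (14) is a point of $P\cap P^*$ with $w=0$. It lies in $J(c,c')$ by Theorem 3 with $s=0$. So it remains only to prove (b).

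*Both programs strictly feasible.* Let $K_2(z^1)<0$ and $K_1(z^2)>0$, with $z^1,z^2\in\Omega$. Put $f=(K_1(z^2),-K_2(z^1))>0$ and $b=(x^1,y^2)$. Adding (1) for the pairs $(z^1,z)$ and $(z,z^2)$ gives

$$f\cdot z\le\xi(z^1)-\eta(z^2)+(z-b)\cdot T(z)\qquad(z\in\Omega).\tag{15}$$

By (13) and (15), $G_\varepsilon(\zeta,\omega)$ is bounded uniformly in $\varepsilon$ when $\zeta$ and $\omega$ are bounded.

*The global analytic case.* The vectors $e$ for which (2) holds with $F=T$ form a subspace $\Lambda$. On it $g=g(e)$ is linear, and $g(e)\cdot e=0$. Let $\Pi$ now be the orthogonal projection onto $\Lambda^\perp$. Fix $z^0\in Z$ and put
$$\psi(e)=e\cdot(T(z^0+e)-T(z^0)).$$
By (2), $\psi(e)=\psi(\Pi e)$. By Lemma 1, $\psi>0$ at the unit vectors of $\Lambda^\perp$. By monotonicity, $\psi(se)\ge s\psi(e)$ for $s\ge1$. An upper bound on $\psi(e)$ therefore bounds $\Pi e$.

Suppose that points $z^k=G_{\varepsilon_k}(\zeta^k,\omega^k)$ of the paths (14) satisfy $|z^k|\to\infty$ and $z^k/|z^k|\to d\ge0$. Since $T(z^0)\ge0$, inequality (13) with $b=z^0$ bounds $\psi(z^k-z^0)$ above. So $\Pi z^k$ is bounded and $d\in\Lambda$. As $T(z^k)=T(\Pi z^k)+g(z^k-\Pi z^k)$, we have $T(z^k)/|z^k|\to g$, where $g=g(d)$.

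By (13) and monotonicity, $(z^k-b)\cdot T(b)$ is bounded above for each $b\in\Omega$. Thus
$$d\cdot T(b)=d\cdot T(0)-g\cdot b\le0\qquad(b\in\Omega),$$
which gives $g\ge0$ and $d\cdot T(0)\le0$. At any $\bar z\in Z$ we also have $d\cdot T(\bar z)\ge0$. It follows that
$$d\cdot T(0)=0,\qquad g\cdot\bar z=0,\qquad d\cdot T(\bar z)=0.$$
Consequently $w_i(\bar z)=0$, and hence $\omega^k_i=0$, whenever $d_i>0$ or $g_i>0$.

Let $F^k=T(z^k)+\varepsilon_k(z^k-\zeta^k)$, and take $k$ large. If $d_i>0$, then $z_i^k>0$, so $F_i^k=0$. If $g_i>0$, then $F_i^k\ge T_i(z^k)-\zeta_i^k>0$, so $z_i^k=0$. Therefore

$$0=d\cdot F^k=-g\cdot z^k+\varepsilon_k\,d\cdot(z^k-\zeta^k)=\varepsilon_k\,d\cdot(z^k-\zeta^k).$$

This is impossible, because $d\cdot z^k\to\infty$. Q.E.D.

**COROLLARY 3:** In the strict case, if both programs are feasible, then $w$ is a homeomorphism of $P\cap P^*$ onto $R^N_+$. It carries every nonempty $J(c,c')$ onto a set star-shaped about the origin.

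Proof: Both programs are strictly feasible by Theorem 2. Letting $\varepsilon\to0$ in $G_\varepsilon(0,\omega)$ shows that $w$ is onto. It is proper by (15). It is one-to-one by the computation (12) and strict monotonicity. The last assertion is Theorem 3.

NOTE: The homeomorphism is a variant, including the boundary, of the one in [11]. The new part of Corollary 3 is the shape of the level sets.

## V. Programs of Arbitrary Shape

In this section $A$ is a compact subset of a Euclidean space, defined by finitely many weak polynomial inequalities.

**THEOREM 5:** For every such $A$ and every polynomial $\theta$, there is an analytic $K$ satisfying (ii), with $m=1$, and a homeomorphism of $A\times R_+$ onto $P$ under which $\xi$ becomes $\theta$.

Proof: Translate $A$ into an orthant and adjoin slack variables. Scale the result into the unit ball, and adjoin one more nonnegative coordinate to reach the unit sphere. This replaces $A$ by a homeomorphic subset of the unit sphere of the form $\{x\in R^n_+:b(x)=0\}$, where $b$ is a sum of squares of polynomials. The inverse map is affine, so $\theta$ remains a polynomial.

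Choose an integer $r\ge1$ with $2r\ge\deg\theta$ and $2r\ge\deg b$, and put

$$K(x,y)=\theta(x)+M\big[(1+|x|^2)^r-2^r\big]-b(x)e^{-y}.$$

This is concave in $y$. The Hessian of the bracket is at least $2r(1+|x|^2)^{r-1}I$, while those of $\theta$ and $b$ have norm at most $C(1+|x|^2)^{r-1}$. For large $M$, therefore, $K$ is convex in $x$ for all $y\ge0$. The constraint $K_2=be^{-y}\le0$ says that $x\in A$, and then $\xi=\theta(x)$. Q.E.D.

REMARK: The Kuhn-Tucker constraint qualification for $P$, which is assumed in [3], cannot replace the hypotheses of Theorem 1. The function
$$K=x_1^2+x_2^2-x_1x_2e^{-y_1}+y_2(1-x_1-x_2)$$
satisfies (ii). Its set $P$ is the union of two disjoint polyhedra, given in $\Omega$ by $x_1\ge1,\ x_2=0$ and by $x_1=0,\ x_2\ge1$. At each point of $P$ the linearized constraints define exactly the feasible directions of the polyhedron containing it. So the qualification holds, although $P$ is disconnected.

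**THEOREM 6:** For every such $A$ there is a cubic polynomial $K$, affine in $y$ and satisfying (ii), such that $(P)$ is feasible, $(P^*)$ is strictly feasible, and $P\cap P^*$ is homeomorphic to $A\times R_+$.

Proof: After a translation and the introduction of variables for monomials, we may suppose that $A$ is the set of $s\in R^k_+$ satisfying finitely many quadratic inequalities. Choose $\rho>0$ with $|s|^2\le\rho$ on $A$.

Write each inequality as $b_l(s,s)\ge0$, where $b_l(s,t)$ is affine in $s$ and affine in $t$. Add to this list the functions $\pm(s_j-t_j)$. For $s,t\ge0$, all the $b_l(s,t)$ are then nonnegative exactly when $s=t\in A$.

Let $x=(r,s)$, with one variable $r_l$ for each $b_l$, let $y=(t,\tau)$, and put

$$K=\sum_l r_lb_l(s,t)+M\Big(1+\sum_j t_j\Big)\big(|r|^2+|s|^2-\rho\big)+\tau|r|^2.$$

The Hessian in $x$ of the first sum has norm at most $C(1+\sum t_j)$. For large $M$, therefore, (ii) holds, and $K_1>0$ at $x=(1,\dots,1)$, $y=0$.

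The constraint $\partial K/\partial\tau\le0$ forces $r=0$; a degenerate constraint of this kind also underlies Megiddo's example [14]. The remaining constraints of $(P)$ then say that $|s|^2\le\rho$. At $r=0$ we have
$$\partial K/\partial s_j=2M\Big(1+\sum_i t_i\Big)s_j\ge0,\qquad\partial K/\partial r_l=b_l(s,t).$$
Hence $P\cap P^*=\{r=0,\ s=t\in A,\ \tau\ge0\}$. Q.E.D.

NOTE: In Theorem 6 the sets $P$ and $P^*$ are each contractible, by Theorem 1. The degree three is the least possible, since for quadratic $K$ the intersection is a polyhedron. The theorem also shows that strict feasibility of only one program does not suffice in Theorem 4.

## APPENDIX

### Nearly Contractible Sets

Let $A$ be nearly contractible, let $Z\subset A$ be compact, and let $U\supset A$ be open. By (b) and (c), $h_\varepsilon$ takes its values in $U$ for small $\varepsilon$. Thus $Z$ can be contracted to a point in $U$.

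If $A$ were the union of two disjoint nonempty closed sets, these would have disjoint open neighborhoods. Taking for $Z$ one point from each would give a contradiction. So $A$ is connected.

Suppose next that $A$ is defined by finitely many analytic inequalities. Then it is a closed semi-analytic set, and so is homeomorphic to a locally finite simplicial complex [12]. Being locally compact and locally contractible, it is a retract of an open neighborhood $U$ [5, IV.8.12]. Composing $h_\varepsilon$ with the retraction contracts any compact subset of $A$ within $A$. All homotopy groups of $A$ therefore vanish, and $A$ is contractible by Whitehead's theorem [9, Theorem 4.5].

Finally we construct a $C^\infty$ function $K$, with $n=1$ and $m=2$, for which $(P)$ is strictly feasible and $P$ is not contractible. For $x>0$ let

$$f(x,y)=\tfrac12\big(y_1-(2+\cos(\pi/x))\,y_2\big)^2-(y_1+y_2)\sin^2(\pi/x).$$

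Then $\nabla_yf\ge0$ exactly when $x=1/k$ for a positive integer $k$ and $y_1=(2+(-1)^k)y_2$.

Let $\chi(y)$ be smooth, equal to $1$ for $|y|\le2$ and to $0$ for $|y|\ge3$. Choose a smooth $\mu>0$ on $(0,\infty)$ such that $E=\mu\chi f$, extended by zero to $x\le0$, is $C^\infty$ and satisfies $|E_{xx}|\le2$ and $\|E_{yy}\|\le x$ for $x\ge0$. Such a $\mu$ is obtained by summing a locally finite partition of unity on $(0,\infty)$, with compact supports, against sufficiently small positive coefficients. Let $\gamma$ be smooth and convex, with $\gamma=0$ on $(-\infty,1]$ and $\gamma'\ge\frac12$ on $[4,\infty)$. Put

$$K=x^2-x\,\gamma(|y|^2)-E(x,y).$$

This is convex in $x$. It is concave in $y$ for $x\ge0$, because $f$ is convex in $y$ and the Hessian of $\gamma(|y|^2)$ is at least $I$ for $|y|\ge2$. Also $K_2<0$ at $x=1$, $y=(3,3)$.

The part $Q$ of $P$ where $|y|<1$ consists of a quarter disc in the plane $x=0$ and the segments
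$$S_k=\{x=1/k,\ y_1=(2+(-1)^k)y_2,\ y\ge0,\ |y|<1\}.$$
A path in $Q$ which starts in $S_k$ stays in $S_k$.

Suppose that $h$ is a contraction of $P$. Let $z^k=(1/k,0,0)$, so that $z^k\to0$, and let $t_0$ be the largest $t$ such that $h(0,\cdot)=0$ on $[0,t]$. Choose $t_1=\min(1,t_0+\delta)$, with $\delta>0$ so small that $h(0,t)\in Q$ for $t\le t_1$. For large $k$ we then have $h(z^k,t)\in Q$, and hence $h(z^k,t)\in S_k$, for all $t\le t_1$.

Letting $k\to\infty$ through even and through odd values shows that $h(0,t)$ satisfies $x=0$ and $y_1=3y_2=y_2$. Thus $h(0,t)=0$ for $t\le t_1$, and so $t_0=t_1=1$. But then the point $h(z^k,1)$, which is independent of $k$, lies in $S_k$ for all large $k$. This is impossible, so $P$ is not contractible.
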